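\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\Cov}{Cov}

\title{No Square Root without Criticality:\\
Parallel Sampling Depth for General Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

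\begin{abstract}
A masked diffusion sampler ignores the dependence among the tokens that it
fills together, so hierarchical data force it to use many rounds. For the
$n$ leaves of a symmetric binary or Gaussian broadcast tree, Wen, Liang and
Lu found that the exponent of $n$ in the number of rounds climbs to $1/2$
at the reconstruction threshold. In these two models that threshold equals
the Kesten--Stigum bound, but in general the two differ. We ask which of
them produces the exponent $1/2$, and we study all finite channels with
positive entries. If reconstruction on the $b$-ary tree is impossible, the
best deterministic value-adaptive rule takes $n^{\alpha+o(1)}$ rounds,
where $\alpha=\log b/(4\log(1/\lambda))$ and $\lambda$ is the modulus of
the second eigenvalue. In every phase, $n^{1/2-\delta}$ rounds suffice
unless some eigenvector lies exactly on the Kesten--Stigum bound and cannot
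be reconstructed. For Potts channels, two-state channels and invertible
channels without a lumping, the exponent is therefore $1/2$ if and only if
$b\lambda^2=1$ and reconstruction fails. Neither threshold is enough on its
own: with five or more Potts states the exponent is below $1/2$ at every
temperature. The saving comes from the fact that a bounded posterior cannot
move like a Brownian motion, so its information arrives through few tokens,
and a decoder can recognize these tokens before it generates them.
\end{abstract}

\section{Introduction}\label{sec:intro}

One call of a masked diffusion model fills a batch of positions, each from
its own conditional marginal \citep{austin2021,nie2025}. The dependence
inside the batch is lost. The serial depth of a distribution is the least
number of calls that keeps this loss within a budget \citep{wen2026depth}.
\citet{wen2026price} studied it for tokens that are the leaves of a hidden
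tree. A decoder that first writes the internal nodes, as a plan, needs
logarithmically many rounds. A decoder without the plan needs a power of
the length $n$, and in their two models the exponent rises to $1/2$ at the
reconstruction threshold and is smaller beyond it. Is this a law of
hierarchical data, and what causes the exponent $1/2$?

Their models cannot decide this. A broadcast process has two thresholds.
At the reconstruction threshold, distant leaves begin to retain information
about the root. At the Kesten--Stigum bound, the symbol counts of the
leaves begin to retain it \citep{kesten1966,mossel2003}. The two agree for
the symmetric binary and the Gaussian channel. They differ for strongly
asymmetric channels and for symmetric channels with at least five symbols
\citep{mossel2001,sly2011}, which are closer to the case of a vocabulary.
The proofs for the two models also use a special property: conditioning
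can only weaken the correlation across an edge. For other channels it can
strengthen it.

We consider the general model. Let $M$ be a stochastic matrix on
$[q]=\{1,\dots,q\}$ with positive entries and stationary law $\pi$; we call
it a \emph{positive channel}. On the complete $b$-ary tree of height $h$,
with $b\ge2$, root $o$ and $n=b^h$ leaves, let
\begin{equation}\label{eq:model}
 Z_o\sim\pi,\qquad \Pr(Z_v=z'\mid Z_{\mathrm{pa}(v)}=z)=M(z,z'),
\end{equation}
with independent transitions on the edges. The tokens $X_1,\dots,X_n$ are
the states of the leaves. Let $\lambda$ be the second largest modulus of an
eigenvalue of $M$, so that the Kesten--Stigum bound is $b\lambda^2=1$, and
put
\begin{equation}\label{eq:alpha}
 \alpha=\frac{\log b}{4\log(1/\lambda)}\qquad(\alpha=0\text{ if }\lambda=0).
\end{equation}
We call $M$ \emph{critical} if it has an eigenvector whose eigenvalue has
modulus $b^{-1/2}$ and about which distant leaves retain no information
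(Definition~\ref{def:critical}). We write $D_\eps$ for the leaf depth at a
fixed Kullback--Leibler (KL) budget $\eps$, and
$a(M)=\limsup_{h\to\infty}\log D_\eps/\log n$.

We show that the exponent $1/2$ requires criticality. The results are the
following.
\begin{itemize}
\item \emph{The exponent without reconstruction.} Every positive channel
that is not reconstructible has $D_\eps=n^{\alpha+o(1)}$
(Theorem~\ref{thm:nonrec}). No symmetry, reversibility or invertibility is
assumed, and the case $b\lambda^2=1$ is included.
\item \emph{A power saving away from criticality.} Every positive channel
has $a(M)\le1/2$, and $a(M)<1/2$ unless $M$ is critical
(Theorem~\ref{thm:main}). This covers the phase between the two thresholds
and its boundary. The proof uses neither the location of the
reconstruction threshold nor uniqueness or stability of a fixed point of
belief propagation.
\item \emph{Where the exponent reaches $1/2$.} For Potts channels,
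two-state channels and invertible channels without a lumping, $a(M)=1/2$
exactly when $b\lambda^2=1$ and reconstruction fails
(Corollary~\ref{cor:iff}). The Potts model with $q\ge5$ thus stays away
from $1/2$ at both thresholds (Corollary~\ref{cor:potts}). In another
family the exponent has its only maximum strictly inside the
reconstruction phase (Corollary~\ref{cor:product}).
\end{itemize}
Table~\ref{tab:depths} collects the bounds. With a plan, $h+1$ rounds are
exact for every channel, so the exponent $a(M)$ also measures what a plan
saves.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{>{\raggedright\arraybackslash}p{0.25\textwidth}
>{\raggedright\arraybackslash}p{0.2\textwidth}
>{\raggedright\arraybackslash}p{0.3\textwidth}l}
\toprule
channel & depth & rule for the upper bound & source\\
\midrule
not reconstructible & $D_\eps=n^{\alpha+o(1)}$ & stride schedule & Theorem~\ref{thm:nonrec}\\
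arbitrary & $D_\eps\le C\sqrt n$ & sequential blocks, staggered starts & Theorem~\ref{thm:main}\\
not critical & $D_\eps\le Cn^{1/2-\delta}$ & influential leaves kept apart & Theorem~\ref{thm:main}\\
Potts, $q\ge5$, any $\theta\ne0$ & $cn^{c}\le D_\eps\le Cn^{1/2-\delta}$ & as above & Corollary~\ref{cor:potts}\\
\bottomrule
\end{tabular}
\caption{Leaf depth of positive channels at a fixed budget $\eps$. The
lower bounds apply to all deterministic value-adaptive rules.}
\label{tab:depths}
\end{table}

Section~\ref{sec:model} introduces messages, criticality and depth.
Section~\ref{sec:cost} bounds the cost of a round by the influences of its
leaves. Section~\ref{sec:results} states the theorems and outlines their
proofs, and Section~\ref{sec:conclusion} lists what remains open. The
appendices contain the complete proofs.

\subsection{Related Work}\label{sec:related}

We first discuss depth bounds, then other analyses of masked diffusion, and
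then reconstruction. The closest work is \citet{wen2026price}. For the
symmetric binary and the Gaussian channel below the threshold, they prove
$D_\eps\asymp\min\{n,(n/\eps)^\alpha\}$, which is more precise there than
Theorem~\ref{thm:nonrec}. Above the threshold they give fixed schedules
with explicit exponents below $1/2$; in the binary case the proof uses
interval arithmetic and covers edge correlations in $[0.02,0.98]$. We take
from them the model of decoding, the stride schedule, the counting of
nearby leaves that share a round, and the use of a maximal inequality to
control what an adaptive rule can learn. \citet{wen2026depth} introduced
serial depth and exhibited depth $\Theta(\sqrt n)$ for one-hot blocks. Both
papers, like ours, rest on the error decomposition of \citet{benhamu2025}.

For uniformly random positions, \citet{chen2025} bound the error of a
schedule through total and dual total correlation. Our staggered starts
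play a similar averaging role; random initial delays are a classical device
in scheduling \citep{leighton1994}. \citet{huang2026} sample the
antiferromagnetic Potts model on random graphs by sequential unmasking with
belief propagation. They find that its threshold is set by reconstruction
with pinned vertices and differs from the usual one. Their obstacle is the
accuracy of local conditionals, while our conditionals are exact and the
resource is the number of rounds. Mixtures over random schedules
\citep{li2026} and samplers that verify speculative draws
\citep{anari2024} are stronger than the rules considered here, and our
lower bounds do not apply to them.

The symmetric binary channel is reconstructible exactly when $b\lambda^2>1$
\citep{bleher1995,evans2000}. \citet{mossel2001} showed that other channels
can be reconstructible below this bound. \citet{mezard2006} predicted, and
\citet{sly2011} proved, that this happens for the Potts model with $q\ge5$.
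The bound is exact for $q=3$ and large $b$ \citep{sly2011}, and recent
preprints prove this for $q=3$ and for the ferromagnetic model with $q=4$
at every $b$ \citep{openai2026three,openai2026four}. Linearizing belief
propagation at the uninformative message, as we do in
Appendix~\ref{app:nonrec}, is standard in this literature
\citep{janson2004,sly2011}. Our main estimate concerns a different
quantity, the length of the path that the posterior of the root travels
while the leaves are revealed.

\section{Channels, Messages and Reveal Rules}\label{sec:model}

This section gives the definitions. Section~\ref{sec:notation} recalls
total correlation, Section~\ref{sec:messages} defines messages and
criticality, and Section~\ref{sec:rules} defines the depth.

\subsection{Notation and Preliminaries}\label{sec:notation}

Leaves have height $0$, and $\Lambda_v$ is the set of leaves below a node
$v$. We write $P$ for the law of the leaves. Conditioning on $x_R$ fixes
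the values of the leaves in $R$, and conditioning on $X_R$ averages over
them. The total correlation of a batch $S=\{s_1,s_2,\dots\}$ is
\begin{equation}\label{eq:chain}
\begin{split}
 \TC(X_S\mid x_R)&=\sum_jI(X_{s_j};X_{s_1},\dots,X_{s_{j-1}}\mid x_R)\\
 &=\sum_{i<j}I(X_{s_i};X_{s_j}\mid X_{s_1},\dots,X_{s_{i-1}},x_R),
\end{split}
\end{equation}
and it does not depend on the ordering of $S$.

Functions on $[q]$ are column vectors, with $\langle f,f'\rangle=\pi(ff')$
and the corresponding norm. Signed measures are row vectors $g$, with the
Euclidean norm and $g(f)=\sum_zg(z)f(z)$. Put $\cH=\{f:\pi(f)=0\}$ and
$\cH^*=\{g:g(1)=0\}$. The spectral radius of $M$ on either space is
$\lambda$, and $\|M^r\|_{\cH}$ denotes the operator norm on $\cH$. The
budget $\eps>0$ is fixed. Constants $c,C>0$ may depend on $b$, $M$ and
$\eps$ and may change from line to line.

\subsection{Messages and Criticality}\label{sec:messages}

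Given revealed values $x_R$, the \emph{message} at a node $v$ is
\[
 \ell_v(z)=\frac{\Pr(x_{R\cap\Lambda_v}\mid Z_v=z)}{P(x_{R\cap\Lambda_v})},
 \qquad \ell_v\in\cK=\{\ell\ge0:\pi(\ell)=1\}.
\]
Thus $\pi\ell_v$ is the posterior of $Z_v$ given the revealed leaves below
$v$, and $\ell_v=1$ if there are none. Let $\ell^{(j)}$ be the message at
the root of a fully revealed tree of height $j$. On the infinite tree these
messages form a bounded reverse martingale, with a limit
$\ell^{(\infty)}$. Hence
\[
 \Gamma_j(g)=\E\,g(\ell^{(j)})^2\quad(g\in\cH^*),\qquad
 J_j=\E\|\ell^{(j)}-1\|^2
\]
decrease in $j$ to $\Gamma_\infty(g)$ and $J_\infty$. The channel is
\emph{reconstructible} if $J_\infty>0$. For $g=\pi f$, the number
$\Gamma_j(g)$ is the variance of $f(Z_o)$ that the leaves explain. We call
\[
 \cN=\{g\in\cH^*:\Gamma_\infty(g)=0\}
\]
the space of \emph{lost modes}. Observing only the subtree of one child
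gives $\Gamma_{j+1}(g)\ge\Gamma_j(gM)$, so $\cN M\subseteq\cN$.

\begin{definition}[Critical channel]\label{def:critical}
The channel $M$ is \emph{critical} if its restriction to $\cN$ has a
complex eigenvalue of modulus $b^{-1/2}$.
\end{definition}

In particular, $M$ is not critical if $b\lambda^2<1$, or if no eigenvalue
of $M$ has modulus $b^{-1/2}$, or if $\cN=\{0\}$.

\subsection{Reveal Rules and Depth}\label{sec:rules}

A \emph{deterministic value-adaptive rule} $A$ starts from $R_1=\emptyset$.
In round $t$ it selects a batch $S_t$ of leaves outside $R_t$ as a function
of $(R_t,x_{R_t})$, samples each $X_i$, $i\in S_t$, independently from
$P(X_i\in\cdot\mid x_{R_t})$, and puts $R_{t+1}=R_t\cup S_t$. The rule may
also use its history, which it can recover by replaying itself on
$x_{R_t}$. Its output law is $Q_A$.

\begin{definition}[Leaf depth; \citealp{wen2026price}]
$D_\eps$ is the least $D$ for which some rule with at most $D$ rounds on
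every history has $\KL(P\,\|\,Q_A)\le\eps$.
\end{definition}

\section{The Cost of a Round}\label{sec:cost}

This section reduces the error of a rule to quantities attached to single
leaves. Section~\ref{sec:identity} recalls the cost identity, and
Section~\ref{sec:influence} introduces influences and explains the role of
the exponent $1/2$.

\subsection{The Cost Identity}\label{sec:identity}

\begin{proposition}[\citealp{benhamu2025}; \citealp{wen2026depth}, Proposition~5]\label{prop:cost}
Every deterministic value-adaptive rule satisfies
$\KL(P\,\|\,Q_A)=\E_{x\sim P}\sum_t\TC(X_{S_t}\mid x_{R_t})$.
\end{proposition}

The expectation is under $P$. We may therefore view a rule as a
\emph{reveal process}, which adaptively uncovers the coordinates of one
sample $X\sim P$. Learned conditionals add a nonnegative term to the
identity \citep{benhamu2025,wen2026price}, so our lower bounds hold for
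them as well.

\subsection{From Influences to Depth Bounds}\label{sec:influence}

The \emph{influence} of an unrevealed leaf $i\in\Lambda_v$ on $v$ is
\[
 w_{i,v}(x_R)=\max_{z,z'}\bigl\|\ell_v(x_R,X_i=z)-\ell_v(x_R,X_i=z')\bigr\|.
\]
It depends only on the revealed values in $\Lambda_v$, so a rule knows it
before generating $i$.

\begin{lemma}[Cost of a pair]\label{lem:pair}
If $\Lambda_u$ and $\Lambda_{u'}$ are disjoint, $i\in\Lambda_u\setminus R$
and $j\in\Lambda_{u'}\setminus R$, then
$I(X_i;X_j\mid x_R)\le C\,w_{i,u}(x_R)^2\,w_{j,u'}(x_R)^2$.
\end{lemma}

The lemma is proved in Appendix~\ref{app:tools}, and it suggests the
following picture. Reveal a subtree with $m$ leaves one leaf at a time. The
message at its root is a bounded martingale, so the squared influences have
bounded expected sum. If they are all of order $1/m$, then two leaves of
neighboring subtrees lose about $m^{-2}$ by sharing a round. With $m$
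rounds the total loss is about $n/m^2$, which leads to $m\approx\sqrt n$.
There are two ways to do better. The total information may be polynomially
small, or it may be carried by a polynomially small fraction of the leaves,
which can then be given separate rounds. Both follow from the same
estimate, namely that the sum of the influences is polynomially smaller
than $\sqrt m$.

\section{Leaf Depth of a General Channel}\label{sec:results}

Section~\ref{sec:nonrec} determines the exponent when reconstruction fails.
Section~\ref{sec:noncrit} gives the power saving for channels that are not
critical. Section~\ref{sec:where} combines the two theorems.

\subsection{Without Reconstruction}\label{sec:nonrec}

\begin{theorem}[Channels without reconstruction]\label{thm:nonrec}
Let $M$ be a positive channel that is not reconstructible. Then
$b\lambda^2\le1$ and $D_\eps=n^{\alpha+o(1)}$ as $h\to\infty$. A fixed
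schedule attains the upper bound.
\end{theorem}

Messages high in the tree are close to $1$, so most steps of a path act on
an influence like the matrix $M$. This gives the upper bound. For the lower
bound, a given pair of leaves need not be dependent at all: $M$ may
annihilate the influence of a leaf, and two influences may be orthogonal.
We therefore count. The symbol counts show that a subtree of height $k$
carries information about $(b\lambda^2)^k$, and one leaf rarely supplies
much more than $\lambda^{2k}$. Many leaves thus have influence near
$\lambda^k$, in whatever order they are revealed. A rule with few rounds
puts many of them into one batch, and by the pigeonhole principle two of
them have almost parallel influences where their paths meet.
Appendix~\ref{app:nonrec} carries this out.

\subsection{Away from Criticality}\label{sec:noncrit}

\begin{theorem}[No square root without criticality]\label{thm:main}
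Let $M$ be a positive channel.
\begin{enumerate}[label=(\roman*)]
\item $D_\eps\le C\sqrt n$.
\item If $M$ is not critical, then $D_\eps\le Cn^{1/2-\delta}$ for some
$\delta=\delta(b,M)>0$. If $\Gamma_\infty(g)\ge c_*\|g\|^2$ on $\cH^*$ with
$c_*>0$, then $\delta$ depends only on $b$, $q$, $c_*$ and a lower bound on
the entries of $M$.
\item If $M$ is invertible, then $D_\eps\ge cn^{c}$.
\end{enumerate}
\end{theorem}

Part (ii) is the main statement. It rests on the following property of
broadcast processes, which does not involve sampling. Reveal a tree of
height $k$ from left to right, and let
\[
 V_k=\sum_{i=1}^{m}w_{i,o}(X_1,\dots,X_{i-1}),\qquad m=b^k .
\]
Up to constant factors, $\E V_k$ is the expected length of the path of the
root posterior. The Cauchy--Schwarz inequality gives $\E V_k\le C\sqrt m$.

\begin{proposition}[Short posterior paths]\label{prop:length}
If $M$ is not critical, there is $\beta\in(0,1/8]$ such that, for all $k$,
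\[
 \E V_k\le Cm^{1/2-2\beta},\qquad \Pr(V_k>m^{1/2-\beta})\le Cm^{-4}.
\]
If $\Gamma_\infty\ge c_*\|\cdot\|^2$, then $\beta$ has the same dependence
as $\delta$ in Theorem~\ref{thm:main}(ii).
\end{proposition}

The Cauchy--Schwarz inequality is nearly tight at a node only if the
subtrees below it contribute nearly equal and nearly deterministic
conditional variances. The posterior then moves like a Brownian motion. A
mode that can be reconstructed has variance comparable to its squared
range, and a Brownian motion would leave that range with probability
bounded below. So a constant factor is gained every few levels. Lost modes
are treated along the leftmost path, where no side information is present
and $M$ acts exactly. Equal variances along that path require an eigenvalue
of modulus $b^{-1/2}$. Only a mode that is both lost and on the
Kesten--Stigum bound escapes the two arguments.

The rule for Theorem~\ref{thm:main}(ii) scans many subtrees from left to
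right at once. Within a group of neighboring subtrees, a leaf with large
influence gets a round of its own and the other leaves share rounds.
Different groups start at different times. Appendix~\ref{app:noncrit} gives
both proofs.

\subsection{Where the Exponent Reaches One Half}\label{sec:where}

The Potts channel with $q$ states is
$M_{q,\theta}(z,z')=\theta\mathbf 1\{z=z'\}+(1-\theta)/q$. It is positive
for $-1/(q-1)<\theta<1$, and $\lambda=|\theta|$. A \emph{lumping} of $M$ is
a partition of $[q]$ into more than one and fewer than $q$ classes such
that $M$ preserves the space of functions that are constant on classes.

\begin{corollary}[Characterization]\label{cor:iff}
Let the positive channel $M$ be a Potts channel, or have two states, or be
invertible without a lumping. Then $a(M)=1/2$ if $b\lambda^2=1$ and $M$ is
not reconstructible, and $a(M)<1/2$ otherwise.
\end{corollary}

For $q=2$ the Potts channel is not reconstructible at $b\theta^2=1$
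\citep{bleher1995}. Its exponent is therefore $1/2$ at this point and
smaller at every other $\theta$, which completes the binary peak of
\citet{wen2026price} without computer assistance. The same conclusion holds
for $q=3$, and for $q=4$ with $\theta>0$, given the non-reconstruction at
$b\theta^2=1$ proved in \citet{openai2026three,openai2026four}. Nothing
else in this paper depends on these two preprints. Larger alphabets behave
differently.

\begin{corollary}[Potts model with five or more states]\label{cor:potts}
Let $q\ge5$ and $b\ge2$. For every compact interval
$\mathcal I\subset(-1/(q-1),1)$,
\[
 \sup_{\theta\in\mathcal I}a(M_{q,\theta})<\tfrac12 .
\]
Moreover, $a(M_{q,\theta})>0$ for $\theta\ne0$.
\end{corollary}

In particular $a(M_{q,\theta})<\alpha$ when $\theta$ is slightly below
$b^{-1/2}$. The depth is then polynomially smaller than the pair
correlations predict, so the hypothesis of Theorem~\ref{thm:nonrec} cannot
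be weakened to $b\lambda^2<1$. The last corollary shows that the largest
exponent need not occur at the reconstruction threshold.

\begin{corollary}[A peak inside the reconstruction phase]\label{cor:product}
For $0<\theta<1$ let $M_\theta=M_{5,\theta}\otimes M_{2,\theta}$, a channel
on ten symbols. Its reconstruction threshold is strictly smaller than
$b^{-1/2}$. Its exponent is $1/2$ at $\theta=b^{-1/2}$ and is smaller than
$1/2$ at every other $\theta$.
\end{corollary}

Appendix~\ref{app:cor} proves the three corollaries.

\section{Conclusion}\label{sec:conclusion}

We asked what makes the leaves of a hidden tree cost $\sqrt n$ parallel
rounds. The cause is a mode whose information decays to zero, but more
slowly than exponentially because it lies on the Kesten--Stigum bound. When
nothing can be reconstructed, the second eigenvalue determines the
exponent. Information that can be reconstructed arrives through few leaves,
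and a decoder that keeps these leaves apart saves a power of $n$. The
square root found for the binary and Gaussian trees thus reflects the
continuity of their transitions, and it disappears in the Potts model with
five or more states.

Our $\delta$ is not explicit, and we do not determine the exponent in the
reconstruction phase. For channels in which some modes are reconstructed
and others are lost, we prove that criticality is necessary for the
exponent $1/2$, but we prove sufficiency only in the example of
Corollary~\ref{cor:product}. Channels with zero entries and lower bounds
for randomized rules are also not covered.

\appendix

\section{Messages and Influences}\label{app:tools}

This appendix proves Lemma~\ref{lem:pair} and the basic facts about
messages. Its constants depend only on $b$, $q$ and a lower bound on the
entries of $M$. Fix $\kappa\ge2$ with
$\kappa^{-1}\le M(z,z')/\pi(z')\le\kappa$. For $\ell\in\cK$ the entries of
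$M\ell$ lie in $[\kappa^{-1},\kappa]$, and Bayes' rule gives
\begin{equation}\label{eq:bp}
 \ell_v=\frac{\prod_cM\ell_c}{\pi(\prod_cM\ell_c)},
\end{equation}
where $c$ runs over the children of $v$. Let $y$ be the law of $Z_v$ given
any values outside the subtree of $v$. It is a mixture of rows of $M$, so
\begin{equation}\label{eq:y}
 \kappa^{-1}\le y/\pi\le\kappa,
\end{equation}
and the conditional law of $X_{\Lambda_v}$ has density
$y(\ell_v)\in[\kappa^{-1},\kappa]$ with respect to its marginal law.

Let $P^v$ be the law under which $X_{\Lambda_v}$ is independent of the
other leaves and both parts keep their marginals. For $v\ne o$ put
$\ell^\out_v(z)=\Pr(x_{R\setminus\Lambda_v}\mid Z_{\mathrm{pa}(v)}=z)/P(x_{R\setminus\Lambda_v})$,
an element of $\cK$. Then
\begin{equation}\label{eq:density}
 P(x_R)/P^v(x_R)=\langle M\ell_v,\ell_v^\out\rangle\in[\kappa^{-1},\kappa].
\end{equation}

\begin{lemma}[Martingales]\label{lem:mart}
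Under $P^v$, both $\ell_v$ and $\ell_v^\out$ are bounded martingales along
every reveal process. When a single leaf $i\in\Lambda_v$ is revealed, the
conditional mean of the squared norm of the increment of $\ell_v$ lies
between $c\,w_{i,v}^2$ and $w_{i,v}^2$.
\end{lemma}

\begin{proof}
The event that the process reaches a given reachable state $(R,x_R)$ is
$\{X_R=x_R\}$. Since $\pi\ell_v$ is a posterior given leaves in
$\Lambda_v$, and the other leaves are independent of these under $P^v$, we
have $\ell_v(x_R)=\E^v[\ell_v(X)\mid x_R]$. The same argument applies to
$\ell_v^\out$. The new message ranges over a set of diameter $w_{i,v}$ and
has the old message as its mean. Each value of $X_i$ has conditional
probability at least $\min_{z,z'}M(z,z')$. This gives both bounds.
\end{proof}

\begin{lemma}[Contraction]\label{lem:contract}
Let $u$ lie $r$ levels below $v$. If two states differ only inside
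$\Lambda_u$, their messages satisfy
$\|\ell_v-\ell_v'\|\le C(1-\kappa^{-2})^r\|\ell_u-\ell_u'\|$.
\end{lemma}

\begin{proof}
Work in the subtree of $v$. The posterior of $Z_u$ is
$y\ell_u/y(\ell_u)$, with the same $y$ for both states, and
by~\eqref{eq:y} it is Lipschitz in $\ell_u$. The posterior of $Z_v$ is
obtained from it by $r$ upward Markov kernels that are also the same for
both states. The kernel from a node $x$ to its parent has rows proportional
to $z'\mapsto\nu(z')M(z',z)$, where $\nu$ is the law of the parent given
the revealed leaves outside $\Lambda_x$. Every row is at least
$\kappa^{-2}\nu$, so the kernel contracts total variation by the factor
$1-\kappa^{-2}$.
\end{proof}

\begin{lemma}[Cost across an edge]\label{lem:edge}
Let $v\ne o$, let $S\subseteq\Lambda_v\setminus R$, and let $S'$ be
disjoint from $\Lambda_v\cup R$. Let $s^{\mathrm{in}}$ and $s^\out$ be the
mean squared increments of $\ell_v$ and $\ell_v^\out$ under
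$P^v(\cdot\mid x_R)$ when $S$ and $S'$ are revealed. Then
$I(X_S;X_{S'}\mid x_R)\le Cs^{\mathrm{in}}s^\out$.
\end{lemma}

\begin{proof}[Proof of Lemmas~\ref{lem:pair} and~\ref{lem:edge}]
Take two variables that are independent under a reference law, and let
$\ell,\ell'\in\cK$ be functions of the first and of the second, with means
$\bar\ell,\bar\ell'$. Tilt the reference law by $G(\ell,\ell')$, where $G$
is bilinear with values in $[\kappa^{-2},\kappa^2]$ on $\cK\times\cK$. The
density of the tilted law with respect to the product of its marginals is
\[
 \frac{G(\ell,\ell')G(\bar\ell,\bar\ell')}{G(\ell,\bar\ell')G(\bar\ell,\ell')}
 =1+\frac{G(\bar\ell,\bar\ell')G(\xi,\xi')-G(\xi,\bar\ell')G(\bar\ell,\xi')}{G(\ell,\bar\ell')G(\bar\ell,\ell')},
\]
where $\xi=\ell-\bar\ell$ and $\xi'=\ell'-\bar\ell'$. The last fraction is
$O(\|\xi\|\|\xi'\|)$, and the product of the marginals has bounded density
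with respect to the reference law. Since KL is at most $\chi^2$, the mutual
information under the tilted law is at most $C\,\E\|\xi\|^2\,\E\|\xi'\|^2$.

Lemma~\ref{lem:edge} is the case~\eqref{eq:density}. For
Lemma~\ref{lem:pair}, the reference law is the product of
$P(X_i\in\cdot\mid x_{R\cap\Lambda_u})$ and
$P(X_j\in\cdot\mid x_{R\cap\Lambda_{u'}})$, and $G(\ell,\ell')$ is the mean
of $\ell(Z_u)\ell'(Z_{u'})$ given the revealed leaves outside
$\Lambda_u\cup\Lambda_{u'}$.
\end{proof}

\section{Channels without Reconstruction}\label{app:nonrec}

This appendix proves Theorem~\ref{thm:nonrec}, so we assume $J_j\to0$.
Appendix~\ref{app:nonrec-tools} controls influences along an arbitrary
reveal process. Appendices~\ref{app:nonrec-upper}
and~\ref{app:nonrec-lower} prove the two bounds.

\subsection{Tools}\label{app:nonrec-tools}

The first lemma is the second-moment argument behind the Kesten--Stigum
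bound.

\begin{lemma}\label{lem:census}
We have $b\lambda^2\le1$ and $J_k\ge(b\lambda^2)^k/(k+1)$.
\end{lemma}

\begin{proof}
Let $\phi$ be a complex eigenfunction with $\pi(\phi)=0$,
$\pi(|\phi|^2)=1$ and eigenvalue of modulus $\lambda$. On a tree of height
$k$, the sum $Y=\sum_i\phi(X_i)$ satisfies
$|\E\,Y\bar\phi(Z_o)|=(b\lambda)^k$ and
$\E|Y|^2\le b^k\sum_{j=0}^k(b\lambda^2)^j$. Also
$|\E[\phi(Z_o)\mid X]|\le\|\ell^{(k)}-1\|$. By the Cauchy--Schwarz
inequality, $J_k\ge(b\lambda^2)^k/\sum_{j=0}^k(b\lambda^2)^j$. Both claims
follow because $J_k\to0$.
\end{proof}

Fix a reveal process that uncovers one leaf at a time, and a number
$\rho>0$. A node $u$ is \emph{loud} if $\|\ell_u-1\|>\rho$ at some time of
the process. \emph{Level $t$} of a leaf $i$ is \emph{noisy} if the ancestor
of $i$ at height $t$ has a loud sibling, and \emph{quiet} otherwise. Let
$B_i(k)$ count the noisy levels among $0,\dots,k-1$.

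\begin{lemma}[Few noisy levels]\label{lem:noisy}
For all $\rho,A>0$ we have $\E e^{AB_i(k)}\le e^{o(k)}$, uniformly in
$h\ge k$, the leaf and the process.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_r$ have disjoint subtrees and heights $j_1,\dots,j_r$. Let
$P'$ make the blocks $X_{\Lambda_{u_s}}$ and the remaining leaves mutually
independent, with their own marginals. Then $P\le\kappa^rP'$
by~\eqref{eq:y}. Under $P'$, let $Y_s$ be the Doob martingale of
$\|\ell_{u_s}(X)-1\|^2$ along the process, stopped when it first exceeds
$\rho^2$. By Jensen's inequality it does exceed $\rho^2$ if $u_s$ is loud.
It moves only when a leaf of $\Lambda_{u_s}$ is revealed. At each step at
most one factor of $\prod_sY_s$ can move, and this factor is known in
advance, so the product is a martingale. Markov's inequality gives
\[
 P(u_1,\dots,u_r\text{ are all loud})\le\prod_s\kappa J_{j_s}/\rho^2 .
\]
Now $e^{AB_i(k)}\le\prod_u(1+e^A\mathbf 1\{u\text{ is loud}\})$, where $u$
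runs over the siblings in question. Expanding the product gives
$\E e^{AB_i(k)}\le\prod_{t<k}(1+e^A\kappa J_t/\rho^2)^{b-1}=e^{o(k)}$.
\end{proof}

Fix a time of the process and the messages off the path from $i$ to the
root. By~\eqref{eq:bp}, $r$ consecutive levels of the path define a map
$F:\cK\to\cK$ from the lower message to the upper one. If the messages off
the path equal $1$, then $F(\ell)=M^r\ell$. The map is smooth in all its
arguments, and $\cK$ is compact and convex. Hence for every $L\ge1$ and
$\omega>0$ there is $\rho>0$ such that any $r\le L$ consecutive quiet
levels satisfy
\begin{equation}\label{eq:linear}
 \|F(\ell)-M^r\ell\|\le\omega,\qquad
 \|F(\ell)-F(\ell')-M^r(\ell-\ell')\|\le\omega\|\ell-\ell'\|
\end{equation}
for all $\ell,\ell'\in\cK$.

\begin{lemma}[Fourth moment]\label{lem:fourth}
For every $\mu\in(\lambda,1)$ there is $C_\mu$ with the following property.
Let $v$ be the ancestor of $i$ at height $k$, and let $w$ be the largest
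value of $w_{i,v}$ before $i$ is revealed. Then $\E w^4\le C_\mu\mu^{4k}$.
\end{lemma}

\begin{proof}
Take $\mu_0\in(\lambda,\mu)$ and $L$ with $\|M^L\|_\cH\le\mu_0^L/2$. Choose
$\rho$ so that~\eqref{eq:linear} holds with $\omega=\mu_0^L/2$. Cut the
path into windows of $L$ levels. A window of quiet levels multiplies the
distance between two messages by at most $\mu_0^L$. By
Lemma~\ref{lem:contract}, any other window, and the incomplete last one,
multiplies it by at most $C$. Thus $w\le C'\mu_0^ke^{AB_i(k)}$ with $C',A$
independent of $k$. Apply Lemma~\ref{lem:noisy}.
\end{proof}

\subsection{Upper Bound}\label{app:nonrec-upper}

The stride schedule has $b^d$ rounds, and its round $t$ consists of the
$t$th leaf of each subtree of height $d$. Take $\mu>\lambda$ with
$b\mu^4<1$, which is possible by Lemma~\ref{lem:census}. By
Proposition~\ref{prop:cost} and~\eqref{eq:chain}, the divergence is a sum
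of terms $I(X_i;X_j\mid X_R)$, one for each pair in a common batch, with
deterministic sets $R$. Let the nearest common ancestor of $i,j$ have
height $t>d$. Apply Lemma~\ref{lem:pair} at its two children, then the
Cauchy--Schwarz inequality, and then Lemma~\ref{lem:fourth} for a process
that reveals $R$ first. The term is at most $C_\mu\mu^{4t}$. Each leaf has
at most $b^{t-d}$ such partners, so the divergence is at most
$C_\mu n\mu^{4d}$. This gives
$D_\eps\le C_\mu n^{\log b/(4\log(1/\mu))}$, and we let
$\mu\downarrow\lambda$.

\subsection{Lower Bound}\label{app:nonrec-lower}

We may assume $\lambda>0$. Fix a small $\eta\in(0,1)$ with
$\lambda e^\eta<1$. Then take, in this order, $L\ge1/\eta$ large, $\omega$
small, $\rho$ small, and $k\le h$ a large multiple of $L$. In particular we
require~\eqref{eq:linear} and
\begin{equation}\label{eq:params}
 \|M^L\|_\cH\le\tfrac12(\lambda e^{\eta^2})^L,\qquad
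 \omega\le\tfrac12(\lambda e^{-\eta})^L .
\end{equation}
The constants $c,C,C_1$ below do not depend on these parameters. Put
$N=\lceil2e^{(C_1+1)\eta k}\rceil$, where $C_1$ is fixed in Step~3. We show
that every rule with at most $b^k/N$ rounds has
\begin{equation}\label{eq:lower}
 \KL(P\,\|\,Q_A)\ge n\lambda^{4k}e^{-C\eta k}.
\end{equation}
This proves the theorem. Indeed, the largest multiple $k$ of $L$ for which
the right side exceeds $\eps$ is
$k=\log n/(4\log(1/\lambda)+C\eta)+O(1)$, and it is at most $h$ for large
$h$ because $\alpha\le1/2$. Then $D_\eps>b^k/N$, and we let $h\to\infty$
and $\eta\to0$.

\paragraph{Step 1: chunks.}
Intersect each batch with each subtree of height $k$. Split every nonempty
intersection into \emph{chunks} of size $N$ and at most one smaller chunk.
On every history there are at most $2n/N$ chunks. Reveal the chunks of a
batch one after another, each from left to right. This is the reveal
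process used below. By the first line of~\eqref{eq:chain} and the chain
rule,
\begin{equation}\label{eq:chunks}
 \KL(P\,\|\,Q_A)\ge\E\sum_{\text{chunks }S}\TC(X_S\mid\text{state at the start of }S).
\end{equation}

\paragraph{Step 2: many leaves have large influence.}
Let $w_i$ be the influence of $i$ on its ancestor $v$ of height $k$ just
before $i$ is revealed. Lemma~\ref{lem:mart}, orthogonality of martingale
increments and~\eqref{eq:density} give
$J_k\le\kappa\sum_{i\in\Lambda_v}\E w_i^2$. For a uniformly random leaf,
Lemmas~\ref{lem:census} and~\ref{lem:fourth} therefore give
\[
 \E w_i^2\ge\frac{\lambda^{2k}}{\kappa(k+1)},\qquad
 \E w_i^4\le\lambda^{4k}e^{o(k)} .
\]
By the Paley--Zygmund inequality, $w_i\ge\lambda^ke^{-\eta^2k}$ with
probability at least $e^{-o(k)}$. Call $i$ \emph{useful} if this holds and
$B_i(k)\le\eta^2k/L$. By Lemma~\ref{lem:noisy} with $A=2L/\eta^2$, the
second condition fails with probability at most $e^{-k}$. The expected
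number of useful leaves is thus at least $2ne^{-\eta k}$.

\paragraph{Step 3: types.}
For a useful leaf $i$, choose two values of $X_i$ that attain $w_i$. Let
$\Delta_i(t)\in\cH$ be the difference of the two resulting messages at the
ancestor of height $t$. Then $\|\Delta_i(0)\|\le C$ and
$\|\Delta_i(k)\|=w_i$. For $0\le s<k/L$, window $s$ consists of the levels
$sL,\dots,(s+1)L-1$, and its \emph{gain} is
$\|\Delta_i((s+1)L)\|/\|\Delta_i(sL)\|$. A window is quiet if all its
levels are. A quiet window has gain at most $(\lambda e^{\eta^2})^L$
by~\eqref{eq:linear} and~\eqref{eq:params}. There are at most $\eta^2k/L$
other windows, each with gain at most $C$. Call a window \emph{weak} if its
gain is below $(\lambda e^{-\eta})^L$. If $r$ windows are weak, multiplying
the gains gives
\[
 e^{-\eta^2k}\le w_i/\lambda^k\le Ce^{C\eta^2k-\eta Lr},
\]
so $r\le C\eta k/L$. Call window $s$ \emph{regular} if it is not weak and
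the windows $s-1,s,s+1$ exist and are quiet. All but $C\eta k/L$ windows
are regular.

Partition the unit sphere of $\cH$ into at most $(Ce^{3\eta L})^q$ cells of
diameter at most $e^{-3\eta L}$. The \emph{type} of $i$ records its set of
regular windows and, for each $s$, the cell of
$\Delta_i(sL)/\|\Delta_i(sL)\|$. Since $L\ge1/\eta$, there are at most
$e^{C\eta k}$ types. Say that two leaves \emph{split at level $t$} if their
nearest common ancestor has height $t+1$. If no two leaves of a given type
in one chunk split in a regular window, there are at most $b^{C\eta k}$ of
them. Hence there is $C_1$ with the following property. If a chunk is
\emph{rich}, meaning that it has more than $e^{C_1\eta k}$ useful leaves,
then it contains useful leaves $i,j$ of the same type that split at a level
$t=sL+r$, $0\le r<L$, of a regular window $s$.

\paragraph{Step 4: the two influences are almost parallel.}
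Let $p$ be the nearest common ancestor of such $i,j$, with children $u$
above $i$ and $u'$ above $j$. Put $\xi=M\Delta_i(t)$ and
$\xi'=M\Delta_j(t)$. By~\eqref{eq:bp} and Lemma~\ref{lem:contract},
$w_i\le C\|\Delta_i(t+1)\|\le C\|\xi\|$, and likewise for $j$. Thus
\begin{equation}\label{eq:size}
 \|\xi\|\,\|\xi'\|\ge c\lambda^{2k}e^{-2\eta^2k}.
\end{equation}
Let $f,f'$ be the unit vectors in the directions of $\Delta_i(sL)$ and
$\Delta_j(sL)$. By~\eqref{eq:linear}, $\xi$ and $\xi'$ are positive
multiples of vectors within $\omega$ of $M^{r+1}f$ and $M^{r+1}f'$. Choose
$C_\eta$ with $\|M^d\|_\cH\le C_\eta(\lambda e^\eta)^d$ for all $d\ge0$.
Window $s$ is quiet and not weak, so
$\|M^Lf\|\ge\frac12(\lambda e^{-\eta})^L$. Therefore
\[
 \|M^{r+1}f\|\ge\frac{(\lambda e^\eta)^{r+1}e^{-2\eta L}}{2C_\eta},\qquad
 \|M^{r+1}(f-f')\|\le C_\eta(\lambda e^\eta)^{r+1}e^{-3\eta L}.
\]
The second bound is $2C_\eta^2e^{-\eta L}$ times the first. For large $L$
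and small $\omega$ we obtain
\begin{equation}\label{eq:angle}
 \langle\xi,\xi'\rangle\ge\tfrac12\|\xi\|\,\|\xi'\| .
\end{equation}

\paragraph{Step 5: the two leaves are dependent.}
Let $R_{ij}$ consist of the leaves revealed before the chunk, the leaves of
the chunk in $\Lambda_u$ to the left of $i$, and those in $\Lambda_{u'}$ to
the left of $j$. Inside $\Lambda_u$ this is the state just before $i$ is
revealed, and inside $\Lambda_{u'}$ it is the state just before $j$ is
revealed. Let $\ell_u^z$ and $\ell_{u'}^{z'}$ be the messages after adding
$X_i=z$ and $X_j=z'$. Let $y$ be the law of $Z_p$ given the leaves of
$R_{ij}$ outside $\Lambda_u\cup\Lambda_{u'}$. Then
\begin{equation}\label{eq:joint}
 P(X_i=z,X_j=z'\mid x_{R_{ij}})=\chi(z)\chi'(z')\,
 y\bigl(M\ell_u^z\cdot M\ell_{u'}^{z'}\bigr)
\end{equation}
with weights $\chi,\chi'$ between $c$ and $C$.

The levels $t-L,\dots,t-1$ are quiet for $i$ and for $j$.
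By~\eqref{eq:linear}, all $M\ell_u^z$ and $M\ell_{u'}^{z'}$ are within
$C\|M^L\|_\cH+\omega$ of $1$. Next let $p'$ be the ancestor $L$ levels
above $p$. The law $y$ is a continuous function of the law $\nu$ of
$Z_{p'}$ given the revealed leaves outside $\Lambda_{p'}$, and of the
messages of the siblings at the levels $t,\dots,t+L$ of $i$, other than
$u'$. These messages are taken at the start of the chunk, and they are
within $\rho$ of $1$ because these levels are quiet. If they equal $1$,
then $y=\nu M^L$. So for small $\rho$, uniformly in $\nu$, the law $y$ is
within $C\|M^L\|_\cH+\omega$ of $\pi$.

The two chosen values of $X_i$ give $M\ell_u^z\in\{\phi,\phi+\xi\}$, and
those of $X_j$ give $M\ell_{u'}^{z'}\in\{\phi',\phi'+\xi'\}$. Up to the
weights, the corresponding $2\times2$ minor of~\eqref{eq:joint} is
\[
 y(\phi\phi')\,y(\xi\xi')-y(\xi\phi')\,y(\phi\xi').
\]
This expression is bilinear in $\xi,\xi'\in\cH$, and it equals
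$\langle\xi,\xi'\rangle$ when $y=\pi$ and $\phi=\phi'=1$. For large $L$ and
small $\omega$ it is at least $\frac14\|\xi\|\|\xi'\|$ by~\eqref{eq:angle}.
All such minors of a product law vanish. The law~\eqref{eq:joint} is
therefore at total variation distance at least $c\|\xi\|\|\xi'\|$ from the
product of its marginals. Pinsker's inequality and~\eqref{eq:size} give
\begin{equation}\label{eq:pairlower}
 I(X_i;X_j\mid x_{R_{ij}})\ge\lambda^{4k}e^{-C\eta k}.
\end{equation}

\paragraph{Step 6: summation.}
Condition on the state at the start of a chunk $S$. This determines
$R_{ij}$ for each of the fewer than $N^2$ pairs in $S$.
By~\eqref{eq:chain}, the conditional mean of
$I(X_i;X_j\mid x_{R_{ij}})$ is at most the total correlation of $S$. If $S$
turns out to be rich, some pair satisfies~\eqref{eq:pairlower}. The total
correlation of $S$ is thus at least $N^{-2}\lambda^{4k}e^{-C\eta k}$ times
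the conditional probability that $S$ is rich. The chunks that are not rich
contain at most $(2n/N)e^{C_1\eta k}\le ne^{-\eta k}$ useful leaves in
total. By Step~2, the expected number of rich chunks is at least
$ne^{-\eta k}/N$. Inserting this into~\eqref{eq:chunks}
proves~\eqref{eq:lower}.\qed

\section{Channels That Are Not Critical}\label{app:noncrit}

This appendix proves Proposition~\ref{prop:length} and
Theorem~\ref{thm:main}. Appendix~\ref{app:two} gives two general lemmas.
Appendix~\ref{app:uneven} shows that a node cannot divide its information
evenly, and Appendix~\ref{app:length} iterates this over the levels.
Appendix~\ref{app:rule} constructs the rule.

\subsection{Two Lemmas}\label{app:two}

The first lemma is a discrete form of a consequence of L\'evy's
characterization of Brownian motion.

\begin{lemma}[No bounded Brownian motion]\label{lem:levy}
For every $B\ge1$ there is $\omega>0$ with the following property. No
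martingale $Y_0=0,Y_1,\dots,Y_N$, whose increments have conditional
variances $\sigma_s^2$, satisfies
\[
 |Y_N|\le B,\qquad \max_s|Y_s-Y_{s-1}|\le\omega,\qquad
 \sum_{s=1}^N\E(\sigma_s-N^{-1/2})^2\le\omega^2 .
\]
\end{lemma}

\begin{proof}
Put $t=24B$, let $\omega\le1/t$, and suppose that such a martingale exists.
Let $W=\sum_s\sigma_s^2$. The Cauchy--Schwarz inequality gives
$\E|W-1|\le\omega(2+\omega)$, so $\Pr(W<1/2)\le6\omega$. Since
$e^x\ge1+x+x^2/3$ on $[-1,1]$, the conditional mean of
$e^{t(Y_s-Y_{s-1})}$ is at least
$1+t^2\sigma_s^2/3\ge e^{t^2\sigma_s^2/6}$. Hence
\[
 1\le\E e^{tY_N-t^2W/6}\le e^{tB}\bigl(e^{-t^2/12}+6\omega\bigr)
 =e^{-24B^2}+6\omega e^{24B^2},
\]
which is false for small $\omega$.
\end{proof}

Let $T=\sqrt b\,M$, acting on $\cH^*$. Let $\Pi_<$, $\Pi_=$ and $\Pi_>$ be
its real spectral projections for the eigenvalues of modulus less than,
equal to and greater than $1$. The intersection of $\cN$ with the range of
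$\Pi_=$ is invariant under $T$. If $M$ is not critical, this intersection
is $\{0\}$, and so
\begin{equation}\label{eq:visible}
 \|g\|^2\le C\,\Gamma_\infty(g)\qquad\text{whenever }g=g\Pi_= .
\end{equation}

\begin{lemma}[Bounded orbits]\label{lem:orbit}
There are $C$ and $\vartheta<1$ such that, for every seminorm $|\cdot|$ on
$\cH^*$, every $g\in\cH^*$ and every $l\ge q$,
\[
 |gT^l(\Pi_<+\Pi_>)|\le C\vartheta^l\max_{0\le r\le3l}|gT^r| .
\]
\end{lemma}

\begin{proof}
Write $T^{-l}\Pi_>$ for the inverse of $T^l$ on the range of $\Pi_>$,
composed with $\Pi_>$. The operators $T^l\Pi_<$ and $T^{-l}\Pi_>$ are
polynomials in $T$, and their norms decay exponentially in $l$. The space
of polynomials in $T$ has a basis of powers $T^r$ with $r<q$, so the
coefficients of both operators in this basis are at most $C\vartheta^l$.
Apply the first operator to $g$ and the second to $gT^{2l}$.
\end{proof}

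\subsection{Information Is Divided Unevenly}\label{app:uneven}

Reveal a tree of height $k$ from left to right, and fix
$f:[q]\to[0,1]$. For a node $v$, let $\cF_v$ be generated by the leaves to
the left of $\Lambda_v$. Let $y_v$ be the law of $Z_v$ given $\cF_v$, and
put
\[
 g_v(z)=\Cov\bigl(f(Z_o),\mathbf 1\{Z_v=z\}\mid\cF_v\bigr).
\]
Then $g_v\in\cH^*$ and $\|g_v\|\le C$. If $v_r$ is the leftmost descendant
$r$ levels below $v$, then $\cF_{v_r}=\cF_v$ and $g_{v_r}=g_vM^r$.

For $g\in\cH^*$ put $Y_v^g=g(\ell_v)/y_v(\ell_v)$. Given $\cF_v$, this is
the posterior mean of $g(Z_v)/y_v(Z_v)$ while $\Lambda_v$ is revealed. It
is thus a martingale that starts at $0$ and is linear in $g$.
By~\eqref{eq:y} it is bounded by $C\|g\|$, and if $v$ has height $j$, its
final conditional second moment lies between $\kappa^{-1}\Gamma_j(g)$ and
$\kappa\Gamma_j(g)$. Given $Z_v$ and $\cF_v$, the root is independent of
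$X_{\Lambda_v}$. Hence $Y_v^{g_v}$ is the change in the posterior mean of
$f(Z_o)$ since the start of $\Lambda_v$. Let $e(v)$ be its final second
moment given $\cF_v$. Then
\begin{equation}\label{eq:energy}
 e(v)\ge\kappa^{-1}\Gamma_j(g_v),\qquad
 e(v)=\sum_{u\in\mathcal D_r(v)}\E[e(u)\mid\cF_v],
\end{equation}
where $\mathcal D_r(v)$ is the set of descendants $r$ levels below $v$. For
$e(v)>0$ put
\[
 \Theta_r(v)=b^{-r/2}\sum_{u\in\mathcal D_r(v)}
 \E\Bigl[\sqrt{e(u)/e(v)}\Bigm|\cF_v\Bigr].
\]
By~\eqref{eq:energy} and the Cauchy--Schwarz inequality,
$1=\Theta_0(v)\ge\Theta_1(v)\ge\cdots$, and
\begin{equation}\label{eq:hellinger}
 \sum_{u\in\mathcal D_r(v)}
 \E\Bigl[\bigl(\sqrt{e(u)/e(v)}-b^{-r/2}\bigr)^2\Bigm|\cF_v\Bigr]=2(1-\Theta_r(v)).
\end{equation}

\begin{lemma}[Uneven division]\label{lem:uneven}
If $M$ is not critical, there are $L\ge1$ and $\gamma\in(0,1)$ with the
following property. Let $v$ have height $j\ge L$, and suppose that, for
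some $\upsilon>0$,
\begin{equation}\label{eq:steady}
 \Gamma_{j-L}\le2\Gamma_j+\upsilon\|\cdot\|^2 .
\end{equation}
Then $\Theta_L(v)\le1-\gamma$ whenever $e(v)\ge b^L\upsilon$.

If $\Gamma_\infty\ge c_*\|\cdot\|^2$, then $\Theta_L(v)\le1-\gamma$
whenever $j\ge L$ and $e(v)>0$, and $L,\gamma$ depend only on $b$, $q$,
$c_*$ and a lower bound on the entries of $M$.
\end{lemma}

\begin{proof}
Let $L=3l$ with $l\ge q$, and let $\gamma\le b^{-L}$. The constants below
do not depend on $l$ or $\gamma$. Condition on $\cF_v$, put
$g=g_v/\sqrt{e(v)}$, and suppose that $\Theta_L(v)>1-\gamma$. For $r\le L$,
the term of $v_r$ in~\eqref{eq:hellinger} is not random and is at most
$2b^{-L}$. Hence $b^re(v_r)\le6e(v)$, and~\eqref{eq:energy} gives
\begin{equation}\label{eq:leftmost}
 \Gamma_j(gT^r)\le\Gamma_{j-r}(gT^r)\le6\kappa\qquad(0\le r\le L).
\end{equation}
Moreover, $\upsilon\|gT^r\|^2\le C\upsilon b^r/e(v)\le C$.
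So~\eqref{eq:steady} gives $\Gamma_{j-L}(gT^r)\le C$ for all $r\le L$.
Write $gT^l=g'+g''$ with $g'=gT^l\Pi_=$. Lemma~\ref{lem:orbit} for the
seminorm $\Gamma_{j-L}^{1/2}$ gives $\Gamma_{j-L}(g'')\le C\vartheta^{2l}$,
and hence $\Gamma_{j-L}(g')\le C$. By monotonicity of the forms
and~\eqref{eq:visible},
\begin{equation}\label{eq:split}
 \|g'\|\le C,\qquad\Gamma_{j-l}(g'')\le C\vartheta^{2l}.
\end{equation}
If $\Gamma_\infty\ge c_*\|\cdot\|^2$, we instead take $g'=gT^l$ and
$g''=0$. Then~\eqref{eq:split} follows from~\eqref{eq:leftmost} alone, with
$\|g'\|^2\le6\kappa/c_*$.

Let $u=v_l$, and reveal the $N=b^l$ subtrees with roots
$x\in\mathcal D_l(u)$, one per step, from left to right. Since
$gT^l=b^{l/2}g_u/\sqrt{e(v)}$, the increment of $Y_u^{gT^l}$ at $x$ has
conditional standard deviation $\tilde\sigma_x=\sqrt{b^le(x)/e(v)}$.
Equation~\eqref{eq:hellinger} with $r=2l$ gives
$\sum_x\E(\tilde\sigma_x-N^{-1/2})^2\le2\gamma b^l$. Let $\sigma_x'$ and
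$\sigma_x''$ be the conditional standard deviations for $Y_u^{g'}$ and
$Y_u^{g''}$. Then $|\sigma_x'-\tilde\sigma_x|\le\sigma_x''$ and
$\sum_x\E(\sigma_x'')^2\le\kappa\Gamma_{j-l}(g'')$. Therefore
\[
 \sum_x\E(\sigma_x'-N^{-1/2})^2\le4\gamma b^l+2\kappa\Gamma_{j-l}(g'').
\]
By~\eqref{eq:split}, $Y_u^{g'}$ is bounded by a constant $B\ge1$ that does
not depend on $l$. By Lemma~\ref{lem:contract}, its increments are at most
$C(1-\kappa^{-2})^l$. Choosing first $l$ large and then $\gamma$ small
contradicts Lemma~\ref{lem:levy}.
\end{proof}

\subsection{The Length of the Posterior Path}\label{app:length}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
Put $\Sigma_d=b^{-d/2}\sum_{v\in\mathcal D_d(o)}\E\sqrt{e(v)}$. This
sequence is nonincreasing by~\eqref{eq:energy}, and $\Sigma_0\le1$. We show
that $\Sigma_k\le Ce^{-ck}$. If $\Gamma_\infty\ge c_*\|\cdot\|^2$, then
Lemma~\ref{lem:uneven} gives $\Sigma_k\le(1-\gamma)^{\lfloor k/L\rfloor}$
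at once, with the stated dependence of the rate. In general,
if~\eqref{eq:steady} holds at the height $j=k-d$, then
\begin{equation}\label{eq:step}
 \Sigma_{d+L}\le(1-\gamma)\Sigma_d+(b^{d+L}\upsilon)^{1/2},
\end{equation}
where the last term accounts for the nodes with $e(v)<b^L\upsilon$. We need
many such heights with a small $\upsilon$.

\emph{Choice of a scale.} Let $\mu_1(d)\ge\dots\ge\mu_{q-1}(d)$ be the
eigenvalues of the form $\Gamma_{k-d}$. They are bounded and nondecreasing
in $d$. Let $d_i$ be the least $d\in\{0,\dots,k\}$ with
$\mu_i(d)\ge b^{-d}$, and $d_i=\infty$ if there is none. Fix a large
constant $A\ge2$. For large $k$, the $q$ intervals $(H/A,2H]$ with
$H=\lfloor k(4A)^{-r}\rfloor$, $1\le r\le q$, are disjoint. Choose $H$ so
that its interval contains no $d_i$. Then $ck\le H\le k/2$. Put
\[
 \upsilon=b^{-2H},\qquad\Psi(d)=\sum_i\log(\mu_i(d)+\upsilon).
\]
If $d_i\le H/A$, then $b^{-H/A}\le\mu_i(d)\le C$ for $d\ge H/2$. If
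$d_i>2H$, then $\mu_i(d)\le\mu_i(2H)<\upsilon$ for $d\le H$. The
nondecreasing function $\Psi$ therefore grows by at most
$q(C+A^{-1}H\log b)$ on $[H/2,H]$. This interval contains
$H/(2L)-O(1)$ consecutive steps of length $L$. If $A$ is large in terms of
$b,q,L$ and $k$ is large, at least $H/(4L)$ of these steps have
$\Psi(d+L)-\Psi(d)\le\log2$.

At such a step, the eigenvalues of $\Gamma_{k-d-L}+\upsilon\|\cdot\|^2$
relative to $\Gamma_{k-d}+\upsilon\|\cdot\|^2$ are all at least $1$, and
their product is at most $2$. Each is then at most $2$, which
is~\eqref{eq:steady}. Using~\eqref{eq:step} at these steps and monotonicity
elsewhere gives
\[
 \Sigma_k\le(1-\gamma)^{H/(4L)}+Hb^{-H/2}\le Ce^{-ck}.
\]

\emph{The mean.} Let $e_z$ denote $e$ for $f=\mathbf 1\{\cdot=z\}$. By
Lemma~\ref{lem:mart},
$w_{i,o}(X_1,\dots,X_{i-1})\le C\sum_z\sqrt{e_z(i)}$. Hence
$\E V_k\le Cb^{k/2}e^{-ck}\le Cm^{1/2-2\beta}$ for some $\beta\in(0,1/8]$.

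\emph{The tail.} Write $w_i$ for the $i$th term of $V_k$. The leaves
$i,\dots,m$ form a disjoint union of sets $\Lambda_u$, with fewer than $b$
nodes $u$ of each height. For a leaf $i'\in\Lambda_u$,
Lemma~\ref{lem:contract} gives $w_{i',o}\le Cw_{i',u}$. By~\eqref{eq:y},
the law of $X_{\Lambda_u}$ given $X_1,\dots,X_{i-1}$ has density at most
$\kappa$. Thus
\[
 \E\Bigl[\sum_{i'\ge i}w_{i'}\Bigm|X_1,\dots,X_{i-1}\Bigr]
 \le C\sum_{j\le k}\E V_j\le Cm^{1/2-2\beta}.
\]
Now use $V_k^r\le r!\sum_{i_1\le\dots\le i_r}w_{i_1}\cdots w_{i_r}$ and sum
out the largest index repeatedly, as in Khasminskii's lemma. This gives
$\E V_k^r\le r!\,(Cm^{1/2-2\beta})^r$. Markov's inequality with
$r=\lceil4/\beta\rceil$ completes the proof.
\end{proof}

\subsection{The Rule}\label{app:rule}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (ii).} Let $m=b^k$, let $K$ be the largest power of $b$ with
$K\le m^{\beta/2}$, and suppose that $Km<n$. A \emph{block} is a subtree
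with $m$ leaves, and a \emph{group} is a subtree with $Km$ leaves. For a
block $u$, let $w_u(s)$ be the influence on its root of its $s$th leaf,
given its first $s-1$ leaves. Call this leaf \emph{heavy} if
$w_u(s)>Km^{-1/2-\beta}$, and \emph{light} otherwise.

Each group runs the following procedure, which reads only the values inside
the group. For $s=1,\dots,m$, it takes the $s$th leaves of its $K$ blocks.
It generates the heavy ones in one round each, and then all the light ones
in one round. If it has not finished after $2m$ rounds, it generates all
its remaining leaves in one more round. The groups run in parallel, and
group $U$ starts after a delay $\tau_U\in\{0,\dots,m-1\}$. For fixed delays
this is a deterministic value-adaptive rule with at most $3m$ rounds on
every history; empty rounds are skipped. We bound its divergence on average
over independent uniform delays, so that some fixed delays achieve the
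bound. By the chain rule, a batch $S$ with parts $S_U$ in the groups
satisfies
\begin{equation}\label{eq:groups}
 \TC(X_S\mid x_R)\le\sum_U\TC(X_{S_U}\mid x_R)
 +\sum_UI(X_{S_U};X_{S\setminus S_U}\mid x_R).
\end{equation}

\emph{Within a group.} A heavy leaf is alone in $S_U$ and costs nothing in
the first sum. For a round of light leaves, use~\eqref{eq:chain} and
Lemma~\ref{lem:pair}. Conditioning on leaves of other blocks does not
change $w_u(s)$, so the round costs at most
\[
 C\sum_{u\ne u'\text{ light}}w_u(s)^2w_{u'}(s)^2
 \le CK\bigl(Km^{-1/2-\beta}\bigr)^3\sum_uw_u(s).
\]
Each sum $\sum_sw_u(s)$ has the law of $V_k$. By
Proposition~\ref{prop:length}, the light rounds of the group have expected
total cost at most $CK^5m^{-1-4\beta}\le C/m$. If every block of the group
has $\sum_sw_u(s)\le m^{1/2-\beta}$, then each has at most $m/K$ heavy
leaves, and the group finishes within $2m$ rounds. The additional round is
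therefore used with probability at most $CKm^{-4}$. It costs at most
$Km\log q$, so its expected cost is also at most $C/m$.

\emph{Between groups.} Fix a group $U$ and identify it with its root. By
Lemma~\ref{lem:edge}, its term in the second sum of~\eqref{eq:groups} in
round $t$ is at most $Cs^{\mathrm{in}}(t-\tau_U)\,s^\out(t)$. Here
$s^{\mathrm{in}}(r)$ belongs to round $r$ of the procedure of $U$ and is
zero when there is no such round. It is a function of $X_{\Lambda_U}$
alone. The factor $s^\out(t)$ is a function of the other leaves and the
other delays. By~\eqref{eq:density} we may take expectations under $P^U$ at
the price of a factor $\kappa$. The two sequences are then independent of
each other and of $\tau_U$. By Lemma~\ref{lem:mart}, both have expected sum
at most $C$. Hence
\[
 \E^U\sum_ts^{\mathrm{in}}(t-\tau_U)\,s^\out(t)
 \le\frac1m\sum_r\E^Us^{\mathrm{in}}(r)\sum_t\E^Us^\out(t)\le\frac Cm .
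\]

There are $n/(Km)$ groups, so the divergence is at most
$Cn/(Km^2)\le Cnm^{-2-\beta/2}$. Let $m$ be the smallest power of $b$ for
which the last expression is at most $\eps$. Then $Km<n$ for large $n$, and
$D_\eps\le3m\le Cn^{1/(2+\beta/2)}$.

\emph{Part (i).} Take $K=1$ and generate each block one leaf per round.
There is no cost within a group, and the bound between groups holds for
every positive channel. The divergence is at most $Cn/m^2$.

\emph{Part (iii).} Let $i,j$ be unrevealed leaves of one subtree of height
$k\ge1$. Summing over the states on the path between them writes the matrix
$P(X_i=z,X_j=z'\mid x_R)$ as a normalized product of at most $2k$ factors
$M$ or $M^{\mathsf T}$ and at most $2k$ diagonal matrices with entries
between $c$ and $C$. The normalizing constant is at most $C^k$, so the
determinant has modulus at least $c^k$. A product law has determinant zero,
and Pinsker's inequality gives $I(X_i;X_j\mid x_R)\ge c^k$ with a smaller
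$c$. We now count collisions as in \citet{wen2026price}. In a rule with at
most $b^k/2$ rounds, at least $n/2$ leaves follow another leaf of the same
batch and the same subtree of height $k$. By~\eqref{eq:chain} the
divergence is at least $nc^k/2$. This exceeds $\eps$ when $k$ is a small
multiple of $\log n$ and $n$ is large.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}

This appendix derives the results of Section~\ref{sec:where}. It uses two
facts about the Potts channel from \citet{sly2011}, numbered as in the
arXiv version. By his Theorem~1.2, for $q\ge5$ and every $b$ the
reconstruction thresholds of both signs have modulus strictly below
$b^{-1/2}$. By his Lemma~2.2 and equation~(2.19), if $b\theta^2\le1$ then
\begin{equation}\label{eq:sly}
 |J_{j+1}-b\theta^2J_j|\le C_qJ_j^2 ,
\end{equation}
where $C_q$ depends only on $q$.

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
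We claim that $\cN=\{0\}$ or $\cN=\cH^*$. In the first case $M$ is
reconstructible and not critical, and Theorem~\ref{thm:main}(ii) applies.
In the second case Theorem~\ref{thm:nonrec} applies, and $\alpha=1/2$
exactly when $b\lambda^2=1$.

For $q=2$ the space $\cH^*$ has dimension one. For a Potts channel, $\cN$
is invariant under permutations of $[q]$, which act irreducibly on $\cH^*$.
In the third case, let $\cA$ be the linear span of the support of
$\ell^{(\infty)}$. It contains $1=\E\ell^{(\infty)}$, and its annihilator
is $\cN$. The limit messages satisfy~\eqref{eq:bp}, and the joint law of
those of the $b$ children is at least $\kappa^{-b}$ times the product of
their marginals. Hence $\prod_cM\ell_c\in\cA$ for all $\ell_c$ in the
support, and by multilinearity for all $\ell_c\in\cA$. Setting all but one
or two of them equal to $1$ gives $M\cA\subseteq\cA$ and
$(M\cA)\cdot(M\cA)\subseteq\cA$. Since $M$ is invertible, $M\cA=\cA$, and
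$\cA$ is an algebra that contains $1$. It therefore consists of the
functions that are constant on the classes of a partition, and $M$
preserves it. As $M$ has no lumping, $\cA$ is the constants or all of
$\R^q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:potts}]
We may assume $0\in\mathcal I$. By Sly's theorem there is
$\theta_0\in(0,b^{-1/2})$ such that every $\theta\in\mathcal I$ with
$|\theta|\ge\theta_0$ is reconstructible. For the $\theta\in\mathcal I$
that are not reconstructible, Theorem~\ref{thm:nonrec} bounds the exponent
by $\log b/(4\log(1/\theta_0))<1/2$.

If $\theta$ is reconstructible and $|\theta|\le\theta_0$, letting
$j\to\infty$ in~\eqref{eq:sly} gives $J_\infty\ge(1-b\theta_0^2)/C_q$. The
same bound holds for $|\theta|>\theta_0$, because $J_j$ is nondecreasing in
$|\theta|$ for each sign. Indeed, for $0\le t\le1$ the leaves with
parameter $t\theta$ can be simulated from those with parameter $\theta$:
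cut each edge with probability $1-t$, keep the leaves in the component of
the root, and run independent broadcasts from uniform states in the other
components. By symmetry, $\Gamma_\infty(g)$ equals $J_\infty\|g\|^2$ times
a positive constant that depends only on $q$. So one $c_*$, and hence one
$\delta$ in Theorem~\ref{thm:main}(ii), serves all reconstructible
$\theta\in\mathcal I$. The last claim is Theorem~\ref{thm:main}(iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:product}]
The two coordinates are independent broadcast processes, so messages are
tensor products of independent messages. The channel is reconstructible as
soon as $M_{5,\theta}$ is, and this happens strictly below $b^{-1/2}$. For
$\theta<b^{-1/2}$ we have $b\lambda^2<1$, so $M_\theta$ is not critical.
For $\theta>b^{-1/2}$, both factors are reconstructible and have
$\cN=\{0\}$. The supports of their limit messages then span $\R^5$ and
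$\R^2$, so the product also has $\cN=\{0\}$. In both cases
Theorem~\ref{thm:main}(ii) gives $a(M_\theta)<1/2$.

Let $\theta=b^{-1/2}$. The total correlation of a batch is the sum of the
total correlations of its two coordinates. If we fix the five-state
coordinates of all leaves, a rule for $M_\theta$ becomes a deterministic
value-adaptive rule for $M_{2,\theta}$ with no more rounds. By
Proposition~\ref{prop:cost}, the divergence of the original rule is at
least the average divergence of these rules. The depth of $M_\theta$ is
therefore at least that of $M_{2,\theta}$. The latter channel is not
reconstructible at $b\theta^2=1$ \citep{bleher1995}, so its depth is
$n^{1/2+o(1)}$ by Theorem~\ref{thm:nonrec}. Theorem~\ref{thm:main}(i) gives
the matching upper bound.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem[Anari et~al.(2024)]{anari2024}
N.~Anari, R.~Gao, and A.~Rubinstein. Parallel sampling via counting. In \emph{STOC}, 2024.
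\bibitem[Austin et~al.(2021)]{austin2021}
J.~Austin, D.~D. Johnson, J.~Ho, D.~Tarlow, and R.~van~den Berg. Structured denoising diffusion models in discrete state-spaces. In \emph{NeurIPS}, 2021.
\bibitem[Ben-Hamu et~al.(2025)]{benhamu2025}
H.~Ben-Hamu, I.~Gat, D.~Severo, N.~Nolte, and B.~Karrer. Accelerated sampling from masked diffusion models via entropy bounded unmasking. arXiv:2505.24857, 2025.
\bibitem[Bleher et~al.(1995)]{bleher1995}
P.~M. Bleher, J.~Ruiz, and V.~A. Zagrebnov. On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice. \emph{Journal of Statistical Physics}, 79, 1995.
\bibitem[Chen et~al.(2025)]{chen2025}
S.~Chen, K.~Cong, and J.~Li. Optimal inference schedules for masked diffusion models. arXiv:2511.04647, 2025.
\bibitem[Evans et~al.(2000)]{evans2000}
W.~Evans, C.~Kenyon, Y.~Peres, and L.~J. Schulman. Broadcasting on trees and the Ising model. \emph{Annals of Applied Probability}, 10, 2000.
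\bibitem[Huang et~al.(2026)]{huang2026}
B.~Huang, R.~Li, and A.~Montanari. Sampling from the antiferromagnetic Potts model via masked diffusions and belief propagation. arXiv:2612.45123, 2026.
\bibitem[Janson and Mossel(2004)]{janson2004}
S.~Janson and E.~Mossel. Robust reconstruction on trees is determined by the second eigenvalue. \emph{Annals of Probability}, 32, 2004.
\bibitem[Kesten and Stigum(1966)]{kesten1966}
H.~Kesten and B.~P. Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Annals of Mathematical Statistics}, 37, 1966.
\bibitem[Leighton et~al.(1994)]{leighton1994}
F.~T. Leighton, B.~M. Maggs, and S.~B. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica}, 14, 1994.
\bibitem[Li et~al.(2026)]{li2026}
D.~Li, B.~Jin, and X.~Wei. Randomization beyond deterministic adaptivity in parallel sampling. arXiv:2610.03335, 2026.
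\bibitem[M\'ezard and Montanari(2006)]{mezard2006}
M.~M\'ezard and A.~Montanari. Reconstruction on trees and spin glass transition. \emph{Journal of Statistical Physics}, 124, 2006.
\bibitem[Mossel(2001)]{mossel2001}
E.~Mossel. Reconstruction on trees: beating the second eigenvalue. \emph{Annals of Applied Probability}, 11, 2001.
\bibitem[Mossel and Peres(2003)]{mossel2003}
E.~Mossel and Y.~Peres. Information flow on trees. \emph{Annals of Applied Probability}, 13, 2003.
\bibitem[Nie et~al.(2025)]{nie2025}
S.~Nie et~al. Large language diffusion models. arXiv:2502.09992, 2025.
\bibitem[OpenAI(2026a)]{openai2026three}
OpenAI. The exact reconstruction threshold for the three-state symmetric channel. Preprint, github.com/openai/math, 2026a.
\bibitem[OpenAI(2026b)]{openai2026four}
OpenAI. The reconstruction threshold for the ferromagnetic four-state Potts model. Preprint, github.com/openai/math, 2026b.
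\bibitem[Sly(2011)]{sly2011}
A.~Sly. Reconstruction for the Potts model. \emph{Annals of Probability}, 39, 2011. arXiv:0811.1208.
\bibitem[Wen et~al.(2026a)]{wen2026price}
C.~Wen, W.~Liang, and J.~Lu. The price of not planning: parallel sampling depth peaks at the reconstruction threshold. arXiv:2611.21285, 2026a.
\bibitem[Wen et~al.(2026b)]{wen2026depth}
C.~Wen, W.~Liang, J.~Lu, and Z.~Lin. Serial depth of adaptive parallel sampling: lower bounds and schedules for masked diffusion models. arXiv:2608.25505, 2026b.
\end{thebibliography}}

\end{document}
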